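# Hardness of Inequality Constrained Eigenvectors by the Pigeonhole Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing a Rayleigh quotient under affine equations is an eigenvector computation. Under linear inequalities, a theorem of Cour and Shi states that the problem has no Polynomial Time Approximation Scheme (PTAS) unless P = NP. We give a short proof of this theorem by a direct reduction from graph 3-coloring. Its key step is that the largest of three numbers is at least their average. The same reduction rules out every constant approximation ratio, and even exponentially small ones.

## 1 Introduction

Spectral relaxations replace a discrete labeling problem by the maximization of a Rayleigh quotient. Cour and Shi [1] used this approach for Maximum A Posteriori (MAP) inference in Markov Random Fields. Their relaxation, called SQP, requires the label weights at each site to sum to one, but allows negative weights. One would like to forbid negative weights too, and Theorem 4.2 of [1] identifies the obstacle: with *inequality* constraints, the eigenvector problem has no PTAS unless P = NP.

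In this paper we prove that theorem with a single quadratic form, which is positive somewhere on a certain cone exactly when a given graph is 3-colorable. The *only outside result* we use is the NP-completeness of 3-coloring. The instances we construct *always have a positive optimum*, so their approximation ratios are well defined.

The closest earlier arguments come from copositivity testing [2, 4, 5] and from unboundedness of quadratic programs [6]. They also encode a hard question in the sign of a quadratic form. Our contribution is a choice of form and constraints for which this sign is immediate.

Section 2 defines the problem and section 3 reviews the existing routes to the theorem. Section 4 contains the whole proof. Section 5 compares it with those routes and applies it to SQP.

## 2 Problem formulation

**Inequality constrained eigenvectors** Given arbitrary rational matrices $A, B, c$ of sizes $N\times N$, $m\times N$ and $m\times 1$, the problem is

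$$\max_{x\neq 0}\quad R(x)=\frac{x^\mathsf{T}Ax}{x^\mathsf{T}x},\quad\text{s.t.}\quad Bx\le c. \tag{1}$$

**Definitions** Let $\lambda^*$ be the optimal value of (1). For $0<\rho<1$, a *$\rho$-approximation* returns a feasible $x$ with $R(x)\ge\rho\lambda^*$. This multiplicative notion is the one used in the appendix of [1]. We only require the guarantee when the optimum is positive and attained, which makes the hardness statement stronger. A *PTAS* provides a polynomial time $\rho$-approximation for each fixed $\rho<1$.

**Graph coloring** Let $G$ be a simple graph with vertices $1,\dots,n$, $n\ge1$, and edge set $E$. A *3-coloring* gives each vertex a label in $\{1,2,3\}$ so that adjacent vertices have different labels. Deciding whether $G$ has a 3-coloring is NP-complete [7].

## 3 Previous Work on the hardness of the problem

**Reduction from MAP inference** The proof in [1] relaxes a MAP problem to a quadratic program and divides the objective by $x^\mathsf{T}x+\beta$, with $\beta$ so large that the denominator is nearly constant. It then homogenizes and rescales to reach the form (1), and recovers a labeling with a separate rounding result (Proposition 2.1 there). The accuracy it asks of the PTAS depends on the MAP instance, whereas a PTAS need only be polynomial at fixed accuracy. This can be repaired by starting from a MAP problem that is already hard to approximate within a constant, such as Max-Cut [8], at the price of relying on the PCP theorem.

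**Copositivity** When the constraint is $x\ge0$, we have $\lambda^*>0$ exactly when $-A$ is not copositive. A multiplicative approximation detects this sign, so the theorem also follows from the hardness of copositivity, due to Murty and Kabadi [2]. The shortest proof of that result we know uses the Motzkin–Straus theorem [3]: for a graph with adjacency matrix $M$ and stability number $\alpha$, the minimum of $x^\mathsf{T}(I+M)x$ on the standard simplex is $1/\alpha$. Hence $r(I+M)-\mathbf{1}\mathbf{1}^\mathsf{T}$ is copositive iff $\alpha\le r$; see [4] and [5, Corollary 2.3]. Chen and Xia [9] recently proved that copositivity remains hard with only two negative eigenvalues.

**Homogenized quadratic programs** Del Pia [6, Theorem 2] starts from a quadratic program for which it is NP-hard to tell whether the minimum is zero or positive. A bound on the bit size of optimal solutions shows that a positive minimum exceeds some $2^{-\phi}$. He then homogenizes with a new variable $t$ and subtracts $2^{-\phi}t^2$, which turns the question into one about a sign. Our construction has the same shape.

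## 4 Direct Reduction from 3-Coloring

Given $G$, let $x\in\mathbb{R}^{3n+1}$ consist of a coordinate $t$ and a coordinate $x_{ia}$ for each vertex $i$ and label $a$. Our constraints $Bx\le 0$ are

$$x\ge0,\qquad x_{i1}+x_{i2}+x_{i3}\ge 3t\quad\forall i, \tag{2}$$

and our quadratic form, in which each edge is counted once, is

$$q(x)=t^2-\sum_{ij\in E}\sum_{a=1}^3x_{ia}x_{ja}. \tag{3}$$

The ingredients are standard. The double sum is the Potts energy, written as in quadratic relaxations of MAP inference [1, 10]. Below we round at a threshold, as one does for covering problems [11], and we create a gap with a large weight, as in Sahni and Gonzalez [12].

### 4.1 When is the form positive?

**Proposition 4.1 (Positive points and colorings)** *$G$ has a 3-coloring iff $q(x)>0$ for some $x$ satisfying (2). In that case there is such an $x$ with $q(x)=1$ and $x^\mathsf{T}x=9n+1$.*

**Proof** Given a 3-coloring, set $t=1$, and set $x_{ia}=3$ if $i$ has label $a$ and $x_{ia}=0$ otherwise. Then (2) holds, $q(x)=1$ and $x^\mathsf{T}x=9n+1$.

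Conversely, let $x$ satisfy (2) with $q(x)>0$. By (2), we can give each vertex $i$ a label $a$ with $x_{ia}\ge t\ge0$. If both ends of an edge $ij$ received the same label $a$, then $q(x)\le t^2-x_{ia}x_{ja}\le0$, since all the products in (3) are nonnegative. So the labeling is a 3-coloring. $\square$

### 4.2 From the sign to the approximation ratio

**Theorem 4.2 (No PTAS under inequality constraints [1])** *If P $\ne$ NP, problem (1) has no PTAS. In fact it has no polynomial time $1/K$-approximation for any integer $K\ge2$.*

**Proof** Use the constraints (2), and let $A$ be the symmetric matrix of the form $x^\mathsf{T}x+K(9n+1)\,q(x)$. This instance is computable from $G$ in polynomial time, and

$$R(x)=1+K(9n+1)\,\frac{q(x)}{x^\mathsf{T}x}.$$

The maximum is attained, because $R$ is scale invariant and (2) is a closed cone. By proposition 4.1:

- If $G$ has a 3-coloring, then $\lambda^*\ge K+1$.
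- If not, then $R\le1$ on the feasible set. Equality holds when $x_{11}=1$ and all other coordinates vanish, so $\lambda^*=1$.

A $1/K$-approximation therefore returns a point of value greater than $1$ exactly when $G$ has a 3-coloring. If it runs in polynomial time, then P = NP. A PTAS would provide such an algorithm for $K=2$. $\square$

## 5 Analysis of the Reduction

### 5.1 Which steps have been removed?

**Comparison with the MAP reduction** The argument of [1] transfers the *value* of a discrete problem to a Rayleigh quotient. It must therefore control the denominator on the whole feasible set and round without losing value. We only transfer the *sign* of $q$, which the denominator cannot change. We evaluate the denominator at explicit points only, and we need no earlier inapproximability result.

**Comparison with copositivity** The Motzkin–Straus route has to solve a continuous extremal problem. The usual argument chooses a minimizer of smallest support, moves weight along an edge to prove that this support is a stable set, and concludes by Cauchy–Schwarz. Proposition 4.1 needs none of these steps, because *every* positive point already displays a coloring, which each vertex reads from its own three coordinates. The saving comes from using the general constraints that (1) allows. In exchange for its extra work, the copositivity route also covers the special case $B=-I$, $c=0$.

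**Comparison with homogenized programs** The pigeonhole principle replaces both the initial hard quadratic program of [6] and the bit size bound. It shows directly that, for a graph with no 3-coloring, the Potts energy is at least $t^2$ on the cone (2).

### 5.2 Size and form of the instances

There are $N=3n+1$ variables and $4n+1$ inequalities. The entries of $B$ lie in $\{-1,0,3\}$, and $c=0$. For $K=2$, the entries of $A$ are integers of absolute value at most $18n+3$, so there is no PTAS even for unary input. For binary input the construction takes time polynomial in $n$ and $\log K$. Taking $K=2^{N^d}$ thus excludes the ratio $2^{-N^d}$ for each fixed positive integer $d$.

Adding the constraint $\mathbf{1}^\mathsf{T}x=1$, as two inequalities, leaves $\lambda^*$ unchanged by scale invariance. So the theorem also holds over polytopes that avoid the origin. Like the copositivity route, the reduction uses indefinite matrices $A$, as the statement in [1] permits. We make no claim about the restriction to positive semidefinite $A$.

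### 5.3 Application to SQP

The same form applies directly to the program that motivated the theorem, namely SQP with nonnegativity added:

$$\max\quad\frac{y^\mathsf{T}Wy+V^\mathsf{T}y}{y^\mathsf{T}y+\beta},\quad\text{s.t.}\quad y\ge0,\quad\sum_a y_{ia}=1\quad\forall i. \tag{4}$$

**Proposition 5.1 (Nonnegative SQP)** *For every $\beta\ge0$, deciding whether the optimum of (4) is positive is NP-hard, even with three labels.*

**Proof** Set $V_{ia}=1/n$ for all $i,a$. Set $W_{iaja}=W_{jaia}=-9/2$ for $ij\in E$ and each label $a$, with all other entries of $W$ zero. If $y$ is feasible, the point $x$ with $t=1$ and $x_{ia}=3y_{ia}$ satisfies (2). The numerator of (4) equals $q(x)$, and the denominator is positive. By proposition 4.1, a positive value yields a 3-coloring. Conversely, the indicator vector of a 3-coloring is feasible and has numerator $1$. $\square$
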